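\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\dotp}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Gam}{\overline{\Gamma}^*}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Gap}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Time Analysis of Primal-Dual Frank-Wolfe for Constrained Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei and Neely proved that, under Slater's condition, a primal-dual Frank-Wolfe algorithm reaches an $\varepsilon$-near local optimum of a linearly constrained non-convex stochastic program in $\mathcal{O}(1/\varepsilon^2)$ slots. Their proof controls the virtual queues through a multi-slot drift estimate and a drift lemma that rests on exponential moments. We give a self-contained proof that needs neither. Expanding one square shows that the mean squared distance from the queue vector to a fixed ball grows by at most a constant per slot, and this is enough. The algorithm and the assumptions are unchanged, and the constants improve. The other three convergence theorems of Wei and Neely are recovered in a few lines each.
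\end{abstract}

\section{Introduction}
A controller acts in slots $t\in\{0,1,2,\ldots\}$. In slot $t$ it sees a random state $S[t]$ and then picks a vector $x_t$ from a nonempty compact set $\mathcal{X}_{S[t]}$. The states are i.i.d.\ with an unknown distribution, and all the sets $\mathcal{X}_s$ lie in one compact convex set $\mathcal{B}\subseteq\mathbb{R}^d$. We write $\Hist_t$ for the history $S[0],x_0,\ldots,S[t-1],x_{t-1}$.

\begin{definition}
A randomized stationary rule draws its decision from a distribution on $\mathcal{X}_{S[t]}$ that depends on $S[t]$ alone. The set of mean decisions of such rules is $\Gamma^*$, and its closure is $\Gam$.
\end{definition}

Choosing between two rules by a coin toss gives another rule, so $\Gam$ is a compact convex subset of $\mathcal{B}$. Given a cost $f:\mathcal{B}\to\mathbb{R}$, a matrix $\A$ with rows $\ba_1,\ldots,\ba_N$, and a vector $\bb\in\mathbb{R}^N$, the controller wants to solve
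\begin{equation}\label{prob}
\min~f(\gamma)\qquad\text{s.t.}\quad \gamma\in\Gam,\quad \A\gamma\le\bb.
\end{equation}
Vector inequalities are entrywise, and \eqref{prob} is assumed feasible. The standard example is opportunistic scheduling, where $S[t]$ describes the wireless channels, $x_t$ lists the transmission rates, and $-f$ is a network utility.

The algorithms discussed below keep a vector $\Q(t)$ of virtual queues, one for each constraint. After $T$ slots the average constraint violation is at most $\|\Q(T)\|/T$. The main difficulty in proving an $\mathcal{O}(1/\varepsilon^2)$ convergence time is to show $\expect{\|\Q(T)\|}=\mathcal{O}(\sqrt T)$.

\subsection{Queue bounds with convex objectives}
For deterministic convex programs, the work \cite{nedic} bounds the dual subgradient iterates under Slater's condition. In stochastic programs the slack is available only in expectation, and the usual tool is an exponential moment bound in the style of Hajek \cite{hajek}. For the drift-plus-penalty algorithm \cite{neelybook}, the work \cite[Lemmas 5 and 6]{wyn15} compares each decision with the Slater policy, deduces that $\|\Q(t)\|$ has strictly negative drift above a threshold, and then applies such a bound. A multi-slot version is developed in \cite[Lemma 5]{ynw17}. More recently, the work \cite{yll26} dispenses with negative drift in online convex optimization by changing the dual update.

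The work \cite{neely14} gives a simpler analysis of drift-plus-penalty that uses only a quadratic Lyapunov function. It relies on a Lagrange multiplier that certifies global optimality. For a non-convex cost, such a multiplier may fail to exist even under Slater's condition.

\subsection{Frank-Wolfe methods with non-convex objectives}
Without the linear constraints, $1/\sqrt T$ rates for the Frank-Wolfe gap go back to \cite{lacoste}, and a stochastic gradient version appears in \cite{reddi}. Primal-dual gradient methods for \eqref{prob} are studied asymptotically in \cite{stolyar} for convex costs and in \cite{neely10} for non-convex costs.

Wei and Neely \cite{wn18} give explicit convergence times. Their strongest result for non-convex costs, \cite[Theorem 4.2]{wn18}, is an $\mathcal{O}(1/\varepsilon^2)$ bound under Slater's condition. We call it the main theorem. Its proof starts from a drift inequality that couples the queues with the cost. It sums this inequality over windows of $\sqrt T$ slots, bounds the movement of the queues inside a window, converts the result to a negative drift for $\|\Q(t)\|$, and finally invokes \cite[Lemma 5]{ynw17}. Adapting \cite{wyn15} would remove the windows but would still require the exponential moment lemma.

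\subsection{Contributions}
\begin{itemize}
\item We prove the main theorem (Theorem \ref{thm:main}) with no windows, exponential moments or drift lemma. The replacement is Lemma \ref{lem:queue}. Outside a certain ball, the expected input to the queues does not point outward. Hence the mean squared distance from $\Q(t)$ to that ball grows at most linearly in $t$.
\item Our constants are no larger than those of \cite{wn18}. The constraint violation constant loses its logarithmic term and no longer depends on the smoothness constant or on the size of $f$.
\item For completeness, we derive the other three theorems of \cite{wn18} from the same preliminaries. Our four theorems carry the same numbers as their counterparts there. The proof of the main theorem consists of Lemmas \ref{lem:key}--\ref{lem:gap}, \ref{lem:dist} and \ref{lem:queue}, and does not use Section \ref{sec:convex}.
\end{itemize}

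Tracking the squared distance to a convex set is the device behind Blackwell's approachability theorem \cite{blackwell}, whose relation to max-weight scheduling is explained in \cite{walton}. The one-slot comparison with the Slater policy is standard; see \cite{neelybook,wyn15}. Section IV of \cite{wyn15} also truncates a single queue at a comparable level, for the different purpose of obtaining bounded martingale differences. What we add is the observation that Blackwell's computation, applied to a ball in queue space, does all the work of the drift analysis. Lemmas \ref{lem:key}--\ref{lem:gap} and \ref{lem:dist}, and the proofs of the three secondary theorems, are condensed forms of arguments in \cite{wn18}. All are proved here in full.

\section{Algorithm and preliminaries}\label{sec:alg}

\subsection{The algorithm}
We keep the standing assumptions of \cite{wn18}. Norms are Euclidean, $0\in\Gam$, and $\nabla f$ is $L$-Lipschitz on $\mathcal{B}$. The constants $M,K,B,D$ satisfy, for all $x,y\in\mathcal{B}$,
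\[
\|\nabla f(x)\|\le M,\qquad |f(x)|\le K,\qquad \|\A x-\bb\|\le B,\qquad \|x-y\|\le D.
\]

Fix a horizon $T\ge1$ and parameters $V>0$ and $0<\eta\le1$. The algorithm of \cite{wn18} starts from $\gamma_{-1}=0$ and $\Q(0)=0$. In slot $t$ it takes two steps.
\begin{enumerate}
\item With $g_t:=\nabla f(\gamma_{t-1})$, pick $x_t$ minimizing $V\dotp{g_t}{x}+\dotp{\Q(t)}{\A x}$ over $x\in\mathcal{X}_{S[t]}$.
\item With $y_t:=\A x_t-\bb$, set
\[
\gamma_t=(1-\eta)\gamma_{t-1}+\eta x_t,\qquad \Q(t+1)=\max\{\Q(t)+y_t,\,0\}.
\]
\end{enumerate}
The maximum is entrywise. Ties in the first step are broken measurably, using the history, the current state and possibly fresh independent randomness.

The vectors $\gamma_{t-1}$, $g_t$ and $\Q(t)$ are determined by $\Hist_t$. We also have $\gamma_t\in\mathcal{B}$, $\Q(t)\ge0$ and
\begin{equation}\label{eq:step}
\|\Q(t+1)\|\le\|\Q(t)+y_t\|,\qquad \|y_t\|\le B.
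\end{equation}
In particular $\|\Q(t)\|\le Bt$, so all expectations below are finite.

For convex costs the output is $\overline x_T:=\frac1T\sum_{t=0}^{T-1}x_t$. For non-convex costs it is $\gamma_\alpha$, where $\alpha$ is drawn uniformly from $\{-1,0,\ldots,T-2\}$, independently of the run. Stationarity is measured by the Frank-Wolfe gap
\[
\Gap(\gamma):=\sup_{v\in\Gam,\ \A v\le\bb}\dotp{\nabla f(\gamma)}{\gamma-v}.
\]

\subsection{Preliminaries}
None of the next three lemmas assumes that $f$ is convex.

\begin{lemma}\label{lem:key}
Let $m_t:=\expect{x_t\mid\Hist_t}$. Almost surely, $m_t\in\Gam$ and
\begin{equation}\label{eq:key}
\expect{\dotp{\Q(t)}{y_t}\mid\Hist_t}\le V\dotp{g_t}{v-m_t}+\dotp{\Q(t)}{\A v-\bb}\qquad\text{for all }v\in\Gam.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:key}]
Fix the history. This fixes $w:=Vg_t+\A^\top\Q(t)$ and leaves the distribution of $S[t]$ unchanged. The choice of $x_t$ is then a randomized stationary rule, so its mean $m_t$ lies in $\Gamma^*$. The decision $z\in\mathcal{X}_{S[t]}$ of any other rule satisfies $\dotp{w}{x_t}\le\dotp{w}{z}$. Taking means gives $\dotp{w}{m_t}\le\dotp{w}{v}$ for all $v\in\Gamma^*$, and by continuity for all $v\in\Gam$. This is \eqref{eq:key} after rearranging.
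\end{proof}

\begin{lemma}\label{lem:sum}
Let $\theta_T:=\frac1T\sum_{t=0}^{T-1}\gamma_{t-1}$, so that $\expect{\theta_T}=\expect{\gamma_\alpha}$. Then
\begin{equation}\label{eq:sum}
\A\overline x_T-\bb\le\frac{\Q(T)}{T},\qquad \|\overline x_T-\theta_T\|\le\frac{D}{\eta T}.
\end{equation}
Consequently, for every $\lambda\ge0$ in $\mathbb{R}^N$,
\begin{equation}\label{eq:viol}
\dotp{\lambda}{\A\expect{\gamma_\alpha}-\bb}\le\frac{\|\lambda\|\,\expect{\|\Q(T)\|}}{T}+\frac{\|\A^\top\lambda\|D}{\eta T}.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:sum}]
Sum the relations $y_t\le\Q(t+1)-\Q(t)$ and $x_t-\gamma_{t-1}=(\gamma_t-\gamma_{t-1})/\eta$ over $0\le t<T$ to get \eqref{eq:sum}. For \eqref{eq:viol}, write
$\dotp{\lambda}{\A\theta_T-\bb}=\dotp{\lambda}{\A\overline x_T-\bb}+\dotp{\A^\top\lambda}{\theta_T-\overline x_T}$,
apply \eqref{eq:sum} and the Cauchy-Schwarz inequality, and take expectations.
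\end{proof}

\begin{lemma}\label{lem:gap}
We have
\begin{equation}\label{eq:gap}
\expect{\Gap(\gamma_\alpha)}+\frac{\expect{\|\Q(T)\|^2}}{2VT}\ \le\ \delta:=\frac{2K}{\eta T}+\frac{B^2}{2V}+\frac{LD^2\eta}{2}.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:gap}]
Let $\Phi(t):=f(\gamma_{t-1})/\eta+\|\Q(t)\|^2/(2V)$. The smoothness inequality
$f(y)\le f(x)+\dotp{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2$ and the square of \eqref{eq:step} give
\[
\Phi(t+1)-\Phi(t)\le\dotp{g_t}{x_t-\gamma_{t-1}}+\frac{\dotp{\Q(t)}{y_t}}{V}+\frac{B^2}{2V}+\frac{LD^2\eta}{2}.
\]
If $v$ is feasible for \eqref{prob}, the last term of \eqref{eq:key} is nonpositive. So, given $\Hist_t$, the sum of the first two terms on the right has mean at most $\dotp{g_t}{v-\gamma_{t-1}}$. The infimum of this quantity over feasible $v$ is $-\Gap(\gamma_{t-1})$. Thus
\[
\expect{\Gap(\gamma_{t-1})}+\expect{\Phi(t+1)-\Phi(t)}\le\frac{B^2}{2V}+\frac{LD^2\eta}{2}.
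\]
Average over $0\le t<T$ and use $\Phi(T)-\Phi(0)\ge\|\Q(T)\|^2/(2V)-2K/\eta$.
\end{proof}

\section{Performance bounds in the convex case}\label{sec:convex}
In this section only, $f$ is convex. Let $\gamma^*$ be an optimal point of \eqref{prob}.

\subsection{General convergence time}
\begin{theorem}\label{thm:convex}
With $\delta$ as in \eqref{eq:gap},
\[
f(\expect{\overline x_T})\le\expect{f(\overline x_T)}\le f(\gamma^*)+\delta+\frac{MD}{\eta T},\qquad
\frac{\expect{\|\Q(T)\|^2}}{T^2}\le\frac{2V(2K+\delta)}{T}.
\]
For $V=T^{1/3}$ and $\eta=T^{-2/3}$, the excess cost and the constraint violations of $\expect{\overline x_T}$ are therefore at most $\mathcal{O}(T^{-1/3})$, which is a convergence time of $\mathcal{O}(1/\varepsilon^3)$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:convex}]
Convexity gives $\Gap(\gamma)\ge\dotp{\nabla f(\gamma)}{\gamma-\gamma^*}\ge f(\gamma)-f(\gamma^*)$. So \eqref{eq:gap} yields
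\begin{equation}\label{eq:convex}
\expect{f(\gamma_\alpha)}-f(\gamma^*)+\frac{\expect{\|\Q(T)\|^2}}{2VT}\le\delta.
\end{equation}
The queue bound follows from $|f|\le K$, and it bounds the violations through \eqref{eq:sum}. Since $f$ is $M$-Lipschitz, \eqref{eq:sum} also gives $f(\overline x_T)\le f(\theta_T)+MD/(\eta T)$. Jensen's inequality gives $\expect{f(\theta_T)}\le\expect{f(\gamma_\alpha)}$ and $f(\expect{\overline x_T})\le\expect{f(\overline x_T)}$. With \eqref{eq:convex}, this proves the cost bound.
\end{proof}

\subsection{Faster convergence with a Lagrange multiplier}
\begin{theorem}\label{thm:lagrange}
Suppose some $\lambda\ge0$ satisfies $f(\gamma)+\dotp{\lambda}{\A\gamma-\bb}\ge f(\gamma^*)$ for all $\gamma\in\Gam$. For $V=\sqrt T$, $\eta=1/\sqrt T$ and every $i$,
\begin{align*}
\expect{f(\overline x_T)}-f(\gamma^*)&\le\frac{2K+MD+B^2/2+LD^2/2}{\sqrt T},\\
\dotp{\ba_i}{\expect{\overline x_T}}-b_i&\le\frac{2\|\lambda\|+\sqrt{c}}{\sqrt T},\qquad c:=2\|\A^\top\lambda\|D+4K+B^2+LD^2.
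\end{align*}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:lagrange}]
The cost bound is part of Theorem \ref{thm:convex}. For the constraints we use the quadratic inequality argument of \cite{neely14}. The point $\expect{\gamma_\alpha}$ is a convex combination of $0$ and the points $\expect{x_t}=\expect{m_t}$, so it lies in $\Gam$. Hence
\[
\expect{f(\gamma_\alpha)}-f(\gamma^*)\ge f(\expect{\gamma_\alpha})-f(\gamma^*)\ge-\dotp{\lambda}{\A\expect{\gamma_\alpha}-\bb}.
\]
Put $q:=\expect{\|\Q(T)\|}/\sqrt T$, so that $q^2\le\expect{\|\Q(T)\|^2}/T$. Combining the last display with \eqref{eq:viol} and \eqref{eq:convex} gives $q^2\le2\|\lambda\|q+c$. Thus $q\le2\|\lambda\|+\sqrt c$, and \eqref{eq:sum} finishes the proof.
\end{proof}

\section{Performance bounds in the non-convex case}
We now drop convexity. Following \cite{wn18}, the output $\gamma_\alpha$ is an \emph{$\varepsilon$-near local optimum} if the quantities
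\[
\expect{\Gap(\gamma_\alpha)},\qquad \dotp{\ba_i}{\expect{\gamma_\alpha}}-b_i\quad(1\le i\le N),\qquad \expect{\dist(\gamma_\alpha,\Gam)^2}
\]
are all at most $\varepsilon$. Here $\dist$ is the Euclidean distance from a point to a set.

\subsection{General convergence time}
\begin{lemma}\label{lem:dist}
For all $t\ge-1$, $\expect{\dist(\gamma_t,\Gam)^2}\le\eta D^2$. The same bound therefore holds for $\gamma_\alpha$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:dist}]
Write $d_t:=\dist(\gamma_t,\Gam)$, so $d_{-1}=0$. For $t\ge0$, let $p$ be the point of $\Gam$ nearest to $\gamma_{t-1}$. Lemma \ref{lem:key} gives $(1-\eta)p+\eta m_t\in\Gam$, so
\[
d_t\le\|(1-\eta)(\gamma_{t-1}-p)+\eta(x_t-m_t)\|.
\]
Given $\Hist_t$, the first summand is fixed and the second has mean zero. Therefore
$\expect{d_t^2}\le(1-\eta)^2\expect{d_{t-1}^2}+\eta^2D^2$.
The claim follows by induction, because $(1-\eta)^2\eta+\eta^2\le\eta$.
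\end{proof}

\begin{theorem}\label{thm:nonconvex}
Let $V=T^{1/3}$ and $\eta=T^{-2/3}$, so that $\delta=(2K+B^2/2)\,T^{-1/3}+(LD^2/2)\,T^{-2/3}$. Then for every $i$,
\begin{align*}
\expect{\Gap(\gamma_\alpha)}&\le\delta,\\
\dotp{\ba_i}{\expect{\gamma_\alpha}}-b_i&\le\frac{\sqrt{2MD+2\delta}+\|\ba_i\|D}{T^{1/3}},\\
\expect{\dist(\gamma_\alpha,\Gam)^2}&\le\frac{D^2}{T^{2/3}}.
\end{align*}
So $\mathcal{O}(1/\varepsilon^3)$ slots suffice for an $\varepsilon$-near local optimum.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:nonconvex}]
The first and third bounds are Lemmas \ref{lem:gap} and \ref{lem:dist}. Since $\Gap\ge-MD$ on $\mathcal{B}$, \eqref{eq:gap} gives $\expect{\|\Q(T)\|}\le\sqrt{2VT(MD+\delta)}$. Insert this in \eqref{eq:viol}, with $\lambda$ the $i$th coordinate vector.
\end{proof}

\subsection{Faster convergence under Slater's condition}
\begin{assumption}[Slater's condition]\label{ass:slater}
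There are $\sigma>0$ and $\widetilde v\in\Gamma^*$ with $\dotp{\ba_i}{\widetilde v}-b_i\le-\sigma$ for every $i$.
\end{assumption}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption \ref{ass:slater} hold, let $T\ge1$, and take $V=\sqrt T$ and $\eta=1/\sqrt T$. Then for every $i$,
\begin{align*}
\expect{\Gap(\gamma_\alpha)}&\le\left(2K+\frac{B^2}{2}+\frac{LD^2}{2}\right)\frac1{\sqrt T},\\
\dotp{\ba_i}{\expect{\gamma_\alpha}}-b_i&\le\left(\frac{MD}{\sigma}+B+\|\ba_i\|D\right)\frac1{\sqrt T},\\
\expect{\dist(\gamma_\alpha,\Gam)^2}&\le\frac{D^2}{\sqrt T}.
\end{align*}
So $\mathcal{O}(1/\varepsilon^2)$ slots suffice for an $\varepsilon$-near local optimum.
\end{theorem}

In \cite[Theorem 4.2]{wn18}, where the margin $\sigma$ is written $\varepsilon$, the first constant is $2K+B^2+LD^2$, the second is
\[
\frac{B^2+LD^2+2MD}{\sigma}+B+4K+\sigma+\frac{8B^2}{\sigma}\ln\left(1+\frac{32eB^2}{\sigma^2}\right)+\|\ba_i\|D,
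\]
and the third is $D^2$. Each is at least as large as ours, so Theorem \ref{thm:main} implies that result exactly as stated. Only a bound on the queues remains to be proved.

\begin{lemma}\label{lem:queue}
Under Assumption \ref{ass:slater}, for any $V>0$, $0<\eta\le1$ and $T\ge1$,
\[
\expect{\|\Q(T)\|}\le\frac{VMD}{\sigma}+B\sqrt T.
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:queue}]
Let $R:=VMD/\sigma$. Take $v=\widetilde v$ in \eqref{eq:key}. Since $\Q(t)\ge0$,
\begin{equation}\label{eq:inward}
\expect{\dotp{\Q(t)}{y_t}\mid\Hist_t}\le VMD-\sigma\sum_{i=1}^NQ_i(t)\le\sigma\bigl(R-\|\Q(t)\|\bigr).
\end{equation}
Let $u_t$ be the part of $\Q(t)$ that sticks out of the ball of radius $R$ about the origin:
\[
u_t:=\begin{cases}\bigl(1-R/\|\Q(t)\|\bigr)\,\Q(t),&\text{if }\|\Q(t)\|>R,\\ 0,&\text{otherwise.}\end{cases}
\]
Then $\|u_t\|=\max\{\|\Q(t)\|-R,0\}$ and $\|\Q(t)-u_t\|\le R$. By \eqref{eq:step} and the triangle inequality, $\|\Q(t+1)\|\le R+\|u_t+y_t\|$. That is,
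\begin{equation}\label{eq:excess}
\|u_{t+1}\|\le\|u_t+y_t\|.
\end{equation}
The vector $u_t$ is determined by $\Hist_t$. It is a nonnegative multiple of $\Q(t)$, and it vanishes unless the right side of \eqref{eq:inward} is negative. Hence $\expect{\dotp{u_t}{y_t}}\le0$, and squaring \eqref{eq:excess} gives
\[
\expect{\|u_{t+1}\|^2}\le\expect{\|u_t\|^2}+B^2.
\]
As $u_0=0$, we get $\expect{\|u_T\|^2}\le B^2T$. Therefore $\expect{\|\Q(T)\|}\le R+\expect{\|u_T\|}\le R+B\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first and third bounds are Lemmas \ref{lem:gap} and \ref{lem:dist} with $V=\sqrt T$ and $\eta=1/\sqrt T$. For the second, apply \eqref{eq:viol} with $\lambda$ the $i$th coordinate vector, and then Lemma \ref{lem:queue}:
\[
\dotp{\ba_i}{\expect{\gamma_\alpha}}-b_i\le\frac{\expect{\|\Q(T)\|}}{T}+\frac{\|\ba_i\|D}{\eta T}\le\left(\frac{MD}{\sigma}+B+\|\ba_i\|D\right)\frac1{\sqrt T}.\qedhere
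\]
\end{proof}

The drift lemma of \cite{ynw17} yields more than Lemma \ref{lem:queue} does: its bound is uniform in time and comes with exponential tails. The main theorem needs neither property. With $V=\sqrt T$ the radius $R$ is already of order $\sqrt T$, so the excess $B\sqrt T$ does not affect the rate.

\end{document}
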